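\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{{\bf a}}
\newcommand{\be}{{\bf e}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\bz}{{\bf 0}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{Sharp thresholds for finding planted influential nodes by linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We ask when linear programming finds the $k$ most influential senders in the
planted bipartite network of Elkin, Pong and Vavasis, who gave a sufficient
condition for this. We determine the threshold of their linear program for all
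values of the model parameters, together with its analog for the cascade model.
This threshold can be exponentially smaller than the noise level at which the
planted nodes cease to be optimal. Our main result closes the gap: a lifted
linear program of polynomial size succeeds up to a factor $1-\delta$ of an
explicit noise level, and no relaxation has a better guarantee in terms of the
same parameters. We also settle a conjecture of those authors by removing the
exponential dependence on $k$ from their recovery theorem for cascades.
\end{abstract}

\section{Planted influencers in social networks}
An advertiser or a health agency that wants to spread a message through a social
network can usually afford to contact only a few members directly. The others
must hear the message from their acquaintances, so it matters a great deal which
members are contacted first.

We represent the network by a bipartite graph with arcs from senders to
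receivers. A selected sender passes the message along each of its arcs
independently with probability $p$. The case $p=1$ is the deterministic model,
and the case $p<1$ is the independent cascade model. The task is to select $k$
senders so that the expected number of receivers reached is as large as possible.

Kempe, Kleinberg and Tardos \cite{Kempe} showed that the greedy method comes
within a factor $1-1/e$ of the optimum, and by a theorem of Feige \cite{Feige} it
is NP-hard to guarantee a larger constant. Elkin, Pong and Vavasis \cite{EPV}
showed that a linear program (LP) can nevertheless find the exact optimum of a
random network with a planted solution. Their network has $r$ senders in $k$
interest groups, and each group has at least $n_{\min}$ receivers. One sender in
each group, the influencer, is adjacent to all receivers of the group. Every
other sender is a subordinate, adjacent on average to at most a fraction $s$ of
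them. Noise enters in two ways: arcs between groups appear with probability
$q/r$, and a subordinate is adjacent on average to $g$ receivers that belong to
no group. Theorem~3 of \cite{EPV} states that for $p=1$ and large $n_{\min}$ the
LP returns the influencers with high probability if
\begin{equation}\label{old}
 s\le 0.3e^{-0.4q}\qquad\mbox{and}\qquad g\le 0.1e^{-1.3q}n_{\min},
\end{equation}
provided that $r\ge 6q$ and no group has more than a tenth of the senders. We
know of no later improvement.

We show that the right form of this theorem has no restriction on $s<1$ and has
the bound on $g$ replaced by
\begin{equation}\label{Gamma}
 \Gamma=\bigl(1-\max\{s,q/r\}\bigr)\,(1-pq/r)^{k-1}\,n_{\min}.
\end{equation}
For fixed $q$, $s$ and $\delta>0$, a lifted LP of polynomial size returns the
influencers with high probability when $g\le(1-\delta)\Gamma$ and $n_{\min}$
exceeds a polynomial in $k$ times $\log r$. This holds for arbitrary group sizes
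if $p=1$, and for receiver groups of equal size if $p<1$. The value $\Gamma$ is
best possible. For example, if the groups are of equal size, $s\ge q/r$ and
$g\ge(1+\delta)\Gamma$, then the influencers are no longer the most influential
nodes.

We also find the threshold of the original LP, for all group sizes and all $p$.
For $p=1$ and $q=o(r/k)$ it is at least $(1-o(1))\Gamma$, and groups of size
$O(\log r)$ suffice. In other cases it falls short of $\Gamma$ by a factor
exponential in $q$, which is why a lifting is needed. Finally, Theorem~4 of
\cite{EPV} treats cascades with arbitrary noise arcs. It needs a rounding step,
and its hypothesis contains the factor $(1-p)^{-k}$, which the authors
conjectured could be improved. We remove the rounding and replace $k$ by a local
density of noise arcs.

Several of our tools come from earlier work. The use of receiver weights as a
dual certificate is from \cite{EPV}. Our basic LP for $p<1$ is the piecewise
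linear relaxation of concave coverage, whose approximation ratio was determined
in \cite{Dudycz,Barman}. The lifting follows the method of Sherali and Adams
\cite{SA}. Covering problems on random instances without planted influencers are
studied in \cite{Takabe,Arpino,BCS}, influence maximization in block models in
\cite{BIS,STY}, and recovery of a planted bisection by an LP in \cite{DKK}. As in
\cite{EPV}, the goal here is to solve the optimization problem with a proof of
optimality. Merely identifying the planted nodes can be easier, and with equal
groups their degrees give them away.

Section~\ref{sec:model} sets up the LP and characterizes when it is exact.
Section~\ref{sec:random} finds its threshold in the generative model.
Section~\ref{sec:lift} introduces the lifted LP and proves the main result,
Theorem~\ref{thm:main}. The conjecture is the subject of
Section~\ref{sec:cascade}.

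\section{Bipartite graph model}\label{sec:model}
We treat the deterministic and cascade models together. Let $V_1$ be the set of
$r$ senders and $V_2$ the set of receivers. Let $A=(a_{ij})$ be the
$r\times|V_2|$ incidence matrix, $\ba_j$ its $j$th column, and $S_j$ the set of
senders adjacent to receiver $j$. The vector of ones is $\be$, and
$x(S)=\sum_{i\in S}x_i$.

Fix $p\in(0,1]$ and put $\rho=1-p$, with the convention $0^0=1$. Define
$\phi(m)=(1-\rho^m)/p$ for integers $m\ge0$, and interpolate linearly. Then
$\phi$ has slope $\rho^m$ on $[m,m+1]$, so it is concave and nondecreasing. A set
of senders with indicator vector $\x$ reaches $pF(\x)$ receivers in expectation,
where $F(\x)=\sum_j\phi(\ba_j^T\x)$. Thus the problem to be solved is
\begin{equation}\label{IP}
 \max\{F(\x):\ \be^T\x=k,\ \x\in\{0,1\}^r\},
\end{equation}
and its basic relaxation is
\begin{equation}\label{LP}
 \begin{array}{rl}
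  \max\limits_{\x,\bt}&\be^T\bt\\
  {\rm s.t.}&t_j\le\phi(\ba_j^T\x),\quad j\in V_2,\\
  &\be^T\x=k,\quad \bz\le\x\le\be.
 \end{array}
\end{equation}
This is an LP, since $\phi$ is a minimum of $k$ affine functions on $[0,k]$. For
$p=1$ we have $\phi(z)=\min\{1,z\}$, and \eqref{LP} is the LP of \cite{EPV}.

The following assumptions are in force throughout the paper.
\begin{itemize}
\item[\bf A1] The senders are partitioned into groups $L_1,\ldots,L_k$, where
$2\le k<r$. Group $L_l$ consists of one {\em influencer}, numbered $l$, and $r_l$
{\em subordinates}.
\item[\bf A2] The receivers are partitioned into $G_0,G_1,\ldots,G_k$. For
$l\ge1$, influencer $l$ is adjacent to all of $G_l$, and $n_l=|G_l|\ge1$. No
influencer has a neighbor in $G_0$.
\end{itemize}
Let $I$ be the set of influencers, $J$ the set of subordinates, and $\x^*$ the
indicator vector of $I$. We say that a relaxation {\em recovers} $\x^*$ if all
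its optimal solutions have $\x=\x^*$. In that case $\x^*$ is the unique solution
of \eqref{IP}, and the relaxation certifies its optimality.

For $\ba\in\{0,1\}^r$ let $m(\ba)=\ba^T\x^*$, and write $m_j=m(\ba_j)$. The
slopes of $\phi$ at $m=m(\ba)$ fill the interval
\[
 K(\ba)=[\rho^{m},\rho^{m-1}]\ \mbox{ if } m\ge1,\qquad
 K(\ba)=\{1\}\ \mbox{ if } m=0.
\]
Let $\mathcal Z$ be the set of vectors $\bv-\bu$, where $\bu$ and $\bv$ are
probability vectors supported on $I$ and $J$ respectively, and put
$\psi(\ba,\z)=\min_{\lambda\in K(\ba)}\lambda\,\ba^T\z$. LP duality takes the
following form.

\begin{theorem}\label{thm:cert}
Problem \eqref{LP} recovers $\x^*$ if and only if there are weights
$\lambda_j\in K(\ba_j)$, $j\in V_2$, such that
\begin{equation}\label{cert}
 \min_{l\in I}(A\blambda)_l>\max_{i\in J}(A\blambda)_i.
\end{equation}
If $\sum_j\psi(\ba_j,\z)>0$ for some $\z\in\mathcal Z$, then $\x^*$ is not
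optimal for \eqref{LP}.
\end{theorem}
\begin{proof}
The feasible directions at $\x^*$ are the positive multiples of the vectors in
$\mathcal Z$. The derivative of $F$ at $\x^*$ in direction $\z\in\mathcal Z$ is
$\sum_j\psi(\ba_j,\z)$, which gives the last statement. Since $F$ is concave and
piecewise linear, $\x^*$ is its unique maximizer exactly when all these
derivatives are negative. By the minimax theorem, the largest of them equals
\[
 \max_{\z\in\mathcal Z}\min_{\blambda}\z^TA\blambda
 =\min_{\blambda}\Bigl(\max_{i\in J}(A\blambda)_i-\min_{l\in I}(A\blambda)_l\Bigr),
\]
where $\blambda$ ranges over $\prod_jK(\ba_j)$.
\end{proof}

\section{Randomized generative model}\label{sec:random}
We now recall the generative model of \cite{EPV}. The sizes $|G_0|$, $n_l$ and
$r_l\ge1$ are given, as are parameters $0<s<1$ and $0<q<r$. Subscripts $\min$ and
$\max$ refer to the range $1\le l\le k$, and $n=n_1+\cdots+n_k$. Arcs appear
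independently according to these rules.
\begin{enumerate}
\item Influencer $l$ is joined to every receiver in $G_l$.
\item A subordinate in $L_l$ is joined to a receiver in $G_l$ with probability
$s_l=sr_{\min}/r_l$.
\item A sender outside $L_l$ is joined to a receiver in $G_l$, $l\ge1$, with
probability $\eps=q/r$.
\item A subordinate is joined to a receiver in $G_0$ with probability
$sr_{\min}/r$.
\end{enumerate}
The graph is generated in this way in the present section and the next. We use
the abbreviations
\begin{gather*}
 g=|G_0|sr_{\min}/r,\qquad \kappa=(k-1)\eps,\qquad \omega=(1-p\eps)^{k-1},\\
 N=\omega n_{\min}+\rho\eps(1-p\eps)^{k-2}(n-n_{\min}).
\end{gather*}
For $j\notin G_0$ the variable $m_j-1$ has distribution ${\rm Bin}(k-1,\eps)$,
so $\E\rho^{m_j-1}=\omega$. Similarly, if $n_l=n_{\min}$, then
\begin{equation}\label{N}
 \sum_{j\notin G_0}\E\bigl[a_{lj}\rho^{m_j-1}\bigr]=N.
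\end{equation}
Note that $N\le(1+\kappa)n_{\min}\le(1+q)n_{\min}$ whenever
$\rho n_{\max}\le n_{\min}$, and that the latter condition always holds if $p=1$.

We need a consequence of the Chernoff bounds \cite[Theorem~2.3]{McDiarmid}. Let
$X$ be a sum of independent $[0,1]$-valued variables, and let $c\ge0$ and $h>0$.
Then
\begin{equation}\label{chernoff}
 \begin{array}{ll}
 \Pr(X\ge c)\le \exp\bigl(-h^2/(2c+2h)\bigr)&\mbox{if }\E X\le c-h,\\[3pt]
 \Pr(X\le c)\le \exp\bigl(-h^2/(2c+2h)\bigr)&\mbox{if }\E X\ge c+h.
 \end{array}
\end{equation}

The certificate in \cite{EPV} gives weight zero to every receiver in a group that
has a noise arc, which accounts for the exponential decay in $q$ in \eqref{old}.
We instead optimize over all weights that depend only on the receiver's group and
its column. A {\em weighting rule} is a choice of $\lambda(l,\ba)\in K(\ba)$ for
every $l\ge1$ and $\ba\in\{0,1\}^r$. It produces the weights
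$\lambda_j=\lambda(l,\ba_j)$ for $j\in G_l$ and $\lambda_j=1$ for $j\in G_0$. Let
$\bmu=\sum_{j\notin G_0}\E[\lambda_j\ba_j]$, which is a linear function of the
rule, and define
\begin{equation}\label{Lambda}
 \Lambda=\max_{\rm rules}\Bigl(\min_{l\in I}\mu_l-\max_{i\in J}\mu_i\Bigr)
 =-\max_{\z\in\mathcal Z}\sum_{j\notin G_0}\E\,\psi(\ba_j,\z).
\end{equation}
The second equality is the minimax theorem for the bilinear function
$-\z^T\bmu$. The number $\Lambda$ is not random and does not depend on $|G_0|$.
It is the threshold of the basic LP.

\begin{theorem}\label{thm:basic}
Let $\Delta=|g-\Lambda|$.
\begin{enumerate}[{\rm (a)}]
\item If $g<\Lambda$, then \eqref{LP} recovers $\x^*$ with probability at least
$1-r\exp(-\Delta^2/(8N))$.
\item If $g>\Lambda$, then $\x^*$ is optimal for \eqref{LP} with probability at
most $2\exp(-\Delta^2/(8N+8\Delta))$.
\end{enumerate}
\end{theorem}
\begin{proof}
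Fix a saddle point of \eqref{Lambda}, consisting of a rule and a direction
$\z=\bv-\bu$. Put $\tau=\min_{l\in I}\mu_l$. Then $0\le\tau\le N$ by \eqref{N},
and $\max_{i\in J}\mu_i=\tau-\Lambda$. Let $\blambda$ be the weights that the
rule produces.

For (a), each entry of $A\blambda$ is a sum of independent $[0,1]$-valued
variables. Its mean is at least $\tau$ for an influencer, and at most
$\tau-\Lambda+g=\tau-\Delta$ for a subordinate. Apply \eqref{chernoff} with
$c=\tau-\Delta/2$ and $h=\Delta/2$ to all $r$ entries. With the stated
probability, $c$ strictly separates the two kinds of entries, so \eqref{cert}
holds.

For (b), the saddle point property gives $\bu^T\bmu=\tau$ and
$\bv^T\bmu=\tau-\Lambda$. It also says that the rule minimizes $\z^T\bmu$. This
minimization separates over the pairs $(l,\ba)$, so
$\lambda_j\ba_j^T\z=\psi(\ba_j,\z)$ almost surely for every $j$. Hence
\[
 \sum_j\psi(\ba_j,\z)=\bv^TA\blambda-\bu^TA\blambda .
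\]
The two terms on the right are sums of independent $[0,1]$-valued variables,
with means $\tau+\Delta$ and $\tau$. By \eqref{chernoff} with $c=\tau+\Delta/2$
and $h=\Delta/2$, their difference is positive except with the stated
probability. Now apply Theorem~\ref{thm:cert}.
\end{proof}

We next make $\Lambda$ explicit. Write $Y_+=\max\{Y,0\}$ and $Y_-=\max\{-Y,0\}$,
and call the model {\em balanced} if all $n_l$ are equal and all $r_l$ are equal.

\begin{theorem}\label{thm:formula}
The threshold $\Lambda$ has the following properties.
\begin{enumerate}[{\rm (a)}]
\item If $\rho n_{\max}\le n_{\min}$, then
$\Lambda\ge(1-s-p\kappa)\,\omega n_{\min}$.
\item If $p=1$, then $\Lambda\ge(1-s)(1-\eps)^r n_{\min}$.
\item In the balanced model,
\[
 \Lambda=n_{\min}\,\E\bigl[\rho^BY_--\rho^{B+1}Y_+\bigr],\qquad
 Y=D/r_{\min}-1-B,
\]
where $B\sim{\rm Bin}(k-1,\eps)$ and
$D\sim{\rm Bin}(r_{\min},s)+{\rm Bin}((k-1)r_{\min},\eps)$, the three binomial
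variables being independent. For $p=1$ this reads
$\Lambda=\omega n_{\min}\,\E(1-D/r_{\min})_+$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), use the rule $\lambda(l,\ba)=(n_{\min}/n_l)\rho^{m(\ba)-1}$ for
$m(\ba)\ge1$, which is allowed because $\rho\le n_{\min}/n_l\le1$. An influencer
$l$ and a subordinate $i\in L_l$ have
\[
 \mu_l=n_{\min}\bigl(\omega+\kappa\rho(1-p\eps)^{k-2}\bigr)
 \ge\omega n_{\min}(1+\rho\kappa),\qquad
 \mu_i=\omega n_{\min}(s_l+\kappa).
\]
The bound follows since $s_l\le s$.

For (b), give a receiver in $G_l$ the weight $(n_{\min}/n_l)(1-\eps)^{r_l+1}$ if
all its senders lie in $L_l$, and weight zero otherwise. The first case has
probability $(1-\eps)^{r-r_l-1}$. Thus $\mu_l=(1-\eps)^rn_{\min}$, and
$\mu_i=s_l\mu_l$ for a subordinate $i\in L_l$.

For (c), the last sum in \eqref{Lambda} is concave in $\z$. It is invariant under
permutations of the groups and of the subordinates within a group. It is
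therefore maximized when $\bu$ and $\bv$ are uniform. For this direction,
$(m_j,\ba_j^T\z)$ is distributed as $(1+B,Y/k)$ for each of the $kn_{\min}$
receivers outside $G_0$. Summing over them gives the formula.
\end{proof}

\begin{remark}
Let $p=1$. If $r\ge6q$ and $s\le0.3$, then part {\rm (b)} gives
$\Lambda\ge0.7e^{-1.1q}n_{\min}$, so Theorem~\ref{thm:basic} contains the
guarantee \eqref{old}. Part {\rm (a)} is much stronger when $k\ll r$. For fixed
$s$ and $\delta$ and any $q=o(r/k)$, it gives recovery with probability tending
to $1$ as $r\to\infty$ when
\[
 g\le(1-\delta)(1-s)n_{\min}\qquad\mbox{and}\qquad n_{\min}\ge C(s,\delta)\ln r.
\]
The logarithm is needed. In the balanced model with
$(r-k)s^{n_{\min}}\to\infty$, some subordinate is adjacent to its whole group
with probability tending to $1$, and it can replace its influencer without loss.
\end{remark}

\section{On reaching the integer threshold with a lifted relaxation}
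\label{sec:lift}
No relaxation can recover $\x^*$ once $\x^*$ stops being optimal for \eqref{IP}.
We begin by finding a noise level at which this happens.

\begin{theorem}\label{thm:converse}
Let $n_l=n_{\min}$, and suppose that $\Delta=g-(1-s_l)\omega n_{\min}>0$. Then
$\x^*$ is optimal for \eqref{IP} with probability at most
$2\exp(-\Delta^2/(8N+8\Delta))$.
\end{theorem}
\begin{proof}
Fix a subordinate $i\in L_l$, and let $m_j'=m_j-a_{lj}$ count the influencers
other than $l$ in $S_j$. Exchanging $l$ for $i$ changes $F$ by
\[
 \sum_ja_{ij}\rho^{m_j'}-\sum_ja_{lj}\rho^{m_j'}.
\]
The second sum has mean $N$ by \eqref{N}. A receiver outside $G_0\cup G_l$
contributes equally to the two means, so the first sum has mean
$N+g-(1-s_l)\omega n_{\min}=N+\Delta$. Apply \eqref{chernoff} to both sums with
$c=N+\Delta/2$ and $h=\Delta/2$.
\end{proof}

The basic LP may fail far below this level. Consider the balanced model with
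$p=1$, $k\ge5$ and $q=4(r_{\min}+1)$. Here $\kappa\ge2$, so $\E D\ge2r_{\min}$.
Theorem~\ref{thm:formula}(c) and \eqref{chernoff} give
\[
 \Lambda\le\omega n_{\min}\Pr(D\le r_{\min})\le\omega n_{\min}e^{-(q-4)/16}.
\]
The reason is that a fractional solution can spread its budget over all
subordinates, and their noise arcs then add up to cover almost every receiver. A
true set of $k$ subordinates leaves a receiver without any noise arc from the set
with probability at least $(1-\eps)^k$. To detect this, a relaxation must be able
to express products of variables.

Fix an integer $d\ge1$. Following \cite{SA}, introduce a variable $y_T$ for each
$T\subset V_1$ with $|T|\le d+1$, standing for $\prod_{i\in T}x_i$, and identify
$x_i$ with $y_{\{i\}}$. If $Q$ is a multilinear polynomial of degree at most
$d+1$, let $Q[\y]$ be the result of replacing each monomial by its variable. For
$U\subset V_1$ and $j\in V_2$ define
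\[
 \Pi_U(\x)=\prod_{i\in U}(1-px_i),\qquad
 Q_{j,U}(\x)=\Pi_U(\x)\bigl(1-p\,x(S_j\setminus U)\bigr).
\]
The lifted LP is
\begin{equation}\label{lift}
 \begin{array}{rll}
  \max\limits_{\y,\bt}&\be^T\bt\\
  {\rm s.t.}&t_j\le\phi(\ba_j^T\x),&j\in V_2,\\
  &1-pt_j\ge Q_{j,U}[\y],&j\in V_2,\ |U|\le d,\\
  &\sum_{i\notin T}y_{T\cup\{i\}}=(k-|T|)\,y_T,&|T|\le d,\\
  &0\le y_T\le1,\quad 1-y_T\le\sum_{i\in T}(1-x_i),&|T|\le d+1.
 \end{array}
\end{equation}
The constraints for $T=\emptyset$ say that $y_\emptyset=1$ and $\be^T\x=k$. If
$\x$ is feasible for \eqref{IP}, then $y_T=\prod_{i\in T}x_i$ and
$t_j=\phi(\ba_j^T\x)$ are feasible for \eqref{lift}, because Bernoulli's
inequality gives
\[
 1-pt_j=\rho^{x(S_j)}\ge\rho^{x(U)}\rho^{x(S_j\setminus U)}\ge Q_{j,U}(\x).
\]
So \eqref{lift} is a relaxation of \eqref{IP} that is at least as tight as
\eqref{LP}. It has $O((|V_2|+r)r^d)$ variables and constraints, and it is written
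down from $A$, $k$ and $p$ without knowledge of the groups.

The idea of the analysis is to take for $U$ the senders that reach $j$ by noise,
padded inside the group of $j$ so that $U$ has the same distribution under every
permutation of the senders. The expectation of $\Pi_U$ is then a symmetric
polynomial. The cardinality constraints fix the value of such a polynomial, so a
fractional solution gains nothing from the noise. Recall $\Gamma$ from
\eqref{Gamma}.

\begin{theorem}\label{thm:lift}
Let $\eta=q^d/d!$, and suppose that
\[
 \Delta=\Gamma-g-\rho\omega(s+\kappa)(n_{\max}-n_{\min})-(2+q)\eta n_{\min}>0.
\]
Then \eqref{lift} recovers $\x^*$ with probability at least
\[
 1-3r^{d+1}\exp\left(-\frac{\Delta^2}{8k^{2d+1}n_{\min}}\right).
\]
\end{theorem}
\begin{proof}
We first record three facts about an arbitrary feasible point $(\y,\bt)$. Let
$M=x(J)=\sum_{l\in I}(1-x_l)$, and let $y_T^*$ be $1$ if $T\subset I$ and $0$
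otherwise. For every sender $i$,
\begin{equation}\label{sums}
 \sum_{|T|=m}y_T=\binom km\ \ (m\le d+1),\qquad
 \sum_{|T|=m,\ i\notin T}y_{T\cup\{i\}}=\binom{k-1}{m}x_i\ \ (m\le d).
\end{equation}
Indeed, call the two sums $\sigma_m$ and $\sigma'_m$. Adding the equality
constraints over all sets of size $m$ gives $(m+1)\sigma_{m+1}=(k-m)\sigma_m$.
Adding them over the sets of size $m+1$ that contain $i$ gives
$(m+1)\sigma'_{m+1}=(k-1-m)\sigma'_m$. Now use induction from $\sigma_0=1$ and
$\sigma'_0=x_i$.

By \eqref{sums}, the differences $y_T-y^*_T$ with $|T|=m$ sum to zero. They are
nonpositive for $T\subset I$ and nonnegative otherwise. The last constraint of
\eqref{lift} therefore yields the third fact:
\begin{equation}\label{distance}
 \sum_{T}|y_T-y_T^*|=2\sum_{T\subset I}(1-y_T)
 \le2M\sum_{m=0}^{d}\binom{k-1}{m}\le2k^dM,
\end{equation}
where the sums over $T$ are restricted to $|T|\le d+1$.

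Next we choose one constraint for each receiver. For $l\ge1$ let
$\pi_{il}\in\{1,s_l,\eps\}$ be the probability of an arc from sender $i$ to a
given receiver in $G_l$. Generate these arcs from independent uniform variables
$\zeta_{ij}\in[0,1)$, putting $i\in S_j$ when $\zeta_{ij}<\pi_{il}$, and define
\[
 U_j=\{i\in V_1:\ \zeta_{ij}<\eps\}.
\]
For $j\in G_l$ we have $S_j\setminus U_j\subset L_l$, and $U_j\setminus S_j$
contains no influencer. Thus $x^*(S_j\setminus U_j)\in\{0,1\}$ and
$x^*(S_j\cup U_j)=m_j$, which gives
\begin{equation}\label{tight}
 Q_{j,U_j}(\x^*)=\rho^{m_j}=1-p\phi(m_j).
\end{equation}
Before the arcs are drawn, mark $n_{\min}$ receivers in each of
$G_1,\ldots,G_k$. Call a receiver {\em regular} if it is marked and $|U_j|\le d$.
Define a random polynomial and random numbers
\[
 P=\frac1p\sum_{j\ {\rm regular}}Q_{j,U_j},\qquad
 Z_i=\sum_{j\ {\rm not\ regular}}\rho^{m_j}a_{ij}\quad(i\in J).
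\]
For a regular receiver, \eqref{tight} and the second constraint of \eqref{lift}
give
\[
 t_j-\phi(m_j)\le\bigl(Q_{j,U_j}[\y^*]-Q_{j,U_j}[\y]\bigr)/p.
\]
For any other receiver, the first constraint and the concavity of $\phi$ give
\[
 t_j-\phi(m_j)\le\phi\bigl(m_j+x(S_j\cap J)\bigr)-\phi(m_j)
 \le\rho^{m_j}x(S_j\cap J).
\]
Summing over all receivers, we obtain
\begin{equation}\label{master}
 \be^T\bt-F(\x^*)\le P[\y^*]-P[\y]+M\max_{i\in J}Z_i.
\end{equation}

We now compute the polynomial $\bar P=\E P$, where the expectation is taken
coefficient by coefficient. Let $U$ contain each sender independently with
probability $\eps$, let $U^i=U\setminus\{i\}$, and put
\[
 R=\E\bigl[{\bf 1}_{|U|\le d}\,\Pi_U\bigr],\qquad
 R_i=\E\bigl[{\bf 1}_{|U^i|\le d}\,\Pi_{U^i}\bigr].
\]
For $j\in G_l$ and $i\in L_l$, the event $i\in S_j\setminus U_j$ has probability
$w_i=(\pi_{il}-\eps)_+$. It is independent of $U_j\setminus\{i\}$, and on this
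event $U_j=U_j\setminus\{i\}$. Consequently
\[
 \bar P=\frac{kn_{\min}}p\,R-n_{\min}\sum_{i\in V_1}w_i\,x_iR_i.
\]
The polynomial $R$ is symmetric of degree at most $d$, so $R[\y]=R[\y^*]$ by
\eqref{sums}. The polynomial $R_i$ is symmetric in the variables other than
$x_i$. Hence \eqref{sums} also gives $(x_iR_i)[\y]=\beta x_i$, where $\beta\ge0$
is the value of $R_i$ when $k-1$ of its variables are $1$ and the rest are $0$.
This value does not depend on $i$. At such a point $\Pi_{U^i}$ lies in $[0,1]$
and has mean $\omega$. Since
\begin{equation}\label{tail}
 \Pr(|U^i|\ge d)\le\binom{r-1}{d}\eps^d\le\eta,
\end{equation}
we have $\beta\ge\omega-\eta$. Finally, $w_i=1-\eps$ on $I$ and
$w_i\le\max\{s,\eps\}-\eps$ on $J$. Therefore
\begin{equation}\label{mean}
 \begin{split}
 \bar P[\y^*]-\bar P[\y]&=\beta n_{\min}\sum_iw_i(x_i-x_i^*)\\
 &\le-\beta n_{\min}(1-\max\{s,\eps\})M\le-(\Gamma-\eta n_{\min})M.
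 \end{split}
\end{equation}

It remains to control $P-\bar P$ and the $Z_i$. The coefficient in $Q_{j,U}/p$ of
the monomial indexed by $T\ne\emptyset$ is either $0$ or $(-p)^{|T|}/p$. So each
nonconstant coefficient of $P$ is a sum of $kn_{\min}$ independent variables, one
per marked receiver, each confined to an interval of length $1$. There are at
most $r^{d+1}$ such coefficients. By Hoeffding's inequality
\cite[Theorem~2.3]{McDiarmid}, all of them are within $\Delta/(4k^d)$ of their
means, except with probability
$2r^{d+1}\exp(-\Delta^2/(8k^{2d+1}n_{\min}))$. When they are, \eqref{distance}
shows that every feasible $\y$ satisfies
\begin{equation}\label{fluct}
 (P-\bar P)[\y^*]-(P-\bar P)[\y]\le M\Delta/2.
\end{equation}

Now let $i\in J$, so that $\sum_l\pi_{il}\le s+\kappa\le1+q$. The receivers in
$G_0$ contribute $g$ to $\E Z_i$. The other unmarked receivers contribute at most
$\rho\omega(s+\kappa)(n_{\max}-n_{\min})$. A marked receiver that is not regular
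has $|U_j\setminus\{i\}|\ge d$, and this event is independent of $a_{ij}$. By
\eqref{tail}, the marked receivers contribute at most $(1+q)\eta n_{\min}$.
Altogether $\E Z_i\le\Gamma-\eta n_{\min}-\Delta$. Since $\Gamma\le n_{\min}$,
inequality \eqref{chernoff} with $h=\Delta/4$ gives
\begin{equation}\label{Z}
 \max_{i\in J}Z_i\le\Gamma-\eta n_{\min}-3\Delta/4
\end{equation}
except with probability $r\exp(-\Delta^2/(32n_{\min}))$.

Because $k\ge2$, the two exceptional probabilities add up to at most the one in
the statement. Substituting \eqref{mean}, \eqref{fluct} and \eqref{Z} into
\eqref{master}, we find that $\be^T\bt\le F(\x^*)-M\Delta/4$ at every feasible
point. The value $F(\x^*)$ is attained, so every optimal solution has $M=0$, that
is, $\x=\x^*$.
\end{proof}

The last two theorems combine to give our main result.

\begin{theorem}\label{thm:main}
Fix $q>0$ and $s,\delta\in(0,1)$, and let
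\[
 d=\left\lceil 8q+\ln\frac{4(2+q)}{\delta(1-s)}\right\rceil.
\]
There is $c>0$, depending only on $q$, $s$ and $\delta$, for which the following
holds. Let the graph be generated by rules $1$--$4$ with $r\ge2q$, and suppose
that $p=1$ or that $n_1=\cdots=n_k$.
\begin{enumerate}[{\rm (a)}]
\item If $g\le(1-\delta)\Gamma$, then \eqref{lift} recovers $\x^*$ with
probability at least $1-3r^{d+1}\exp(-cn_{\min}/k^{2d+1})$.
\item Suppose that $s\ge q/r$ and that some group has both $n_l=n_{\min}$ and
$r_l=r_{\min}$. If $g\ge(1+\delta)\Gamma$, then with probability at least
$1-2\exp(-cn_{\min})$ the vector $\x^*$ is not optimal for \eqref{IP}.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\eps\le1/2$ and $k\le r/2$, we have $\omega\ge(1-\eps)^{r/2}\ge e^{-q}$.
Hence $\Gamma\ge(1-s)e^{-q}n_{\min}/2$. As $d\ge e^2q$, we also have
$\eta\le(eq/d)^d\le e^{-d}$, and the choice of $d$ gives
$(2+q)\eta n_{\min}\le\delta\Gamma/2$. By hypothesis $\rho(n_{\max}-n_{\min})=0$.
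So in case (a), Theorem~\ref{thm:lift} applies with $\Delta\ge\delta\Gamma/2$. In
case (b) the given group has $(1-s_l)\omega n_{\min}=\Gamma$, and
Theorem~\ref{thm:converse} applies with $\Delta\ge\delta\Gamma$ and
$N\le(1+q)n_{\min}$.
\end{proof}

\begin{remark}
The group required in {\rm (b)} exists whenever all $n_l$ are equal or all $r_l$
are equal. In these cases $\Gamma$ is the sharp threshold both for optimality of
the influencers and for their recovery by an LP of polynomial size.
\end{remark}

\section{Cascade model with arbitrary noise arcs}\label{sec:cascade}
In this section $0<p<1$, and the graph is any graph satisfying {\bf A1} and
{\bf A2}. Suppose that each $G_l$, $l\ge1$, contains at least $\hat n\ge1$
receivers whose senders all lie in $L_l$. Suppose also that each subordinate in
$L_l$ has at most $\alpha_l$ neighbors in $G_l$ and at most $\gamma_l$ neighbors
elsewhere, where $\alpha_l<n_l$ is an integer.

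The relaxation studied in \cite{EPV} for this model is the smooth convex program
\begin{equation}\label{smooth}
 \min\Bigl\{\sum_j\rho^{\ba_j^T\x}:\ \be^T\x=k,\ \bz\le\x\le\be\Bigr\}.
\end{equation}
For a parameter $0\le\xi<1/(2k+1)$, its solution is rounded by selecting the
senders with $x_i\ge(1-\xi)/2$. Theorem~4 of \cite{EPV} shows that this yields
$\x^*$, and that $\x^*$ solves \eqref{IP}, if for all $l$
\begin{align}
 \hat n&\ge\rho^{(1+\xi)/2}(\alpha_l+\gamma_l/\rho),\label{old1}\\
 n_l-\alpha_l&>\rho^{-k}\gamma_l.\label{old2}
\end{align}
The conjecture is that the exponential dependence on $k$ in \eqref{old2} can be
improved.

An example shows that an improvement has to involve one more parameter. Give each
group $h$ receivers with no outside senders. Give $G_1$ another $b$ receivers,
each adjacent to influencer $1$ and to $\nu\le k-1$ other influencers. Let there
be a single subordinate, lying in $L_1$ and adjacent to the first $h$ receivers
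of $G_1$ and to $\gamma_1$ receivers in $G_0$. Condition \eqref{old1} holds for
large $h$, and $n_1-\alpha_1=b$. Exchanging influencer $1$ for the subordinate
changes $F$ by $\gamma_1-b\rho^{\nu}$. So $\x^*$ is not optimal unless
$n_1-\alpha_1\ge\rho^{-\nu}\gamma_1$, and $\nu$ may be as large as $k-1$.

The exponent in this example is a number of noise arcs per receiver. Accordingly,
let $e_l$ be the number of arcs that enter $G_l$ from outside $L_l$, and put
\[
 \nu_l=e_l/(n_l-\alpha_l).
\]
In the example $\nu_1=\nu$, while in the generative model $\E e_l\le qn_l$
regardless of $k$. The next theorem shows that $\nu_l$ is the correct exponent up
to an additive constant, both for the LP and for the smooth program.

\begin{theorem}\label{thm:cascade}
With the notation above, the following statements hold.
\begin{enumerate}[{\rm (a)}]
\item Problem \eqref{LP} recovers $\x^*$ if for all $l$
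\[
 \hat n>\rho\alpha_l+\gamma_l\qquad\mbox{and}\qquad
 n_l-\alpha_l>\rho^{-\min\{k,\,1+\nu_l\}}\gamma_l.
\]
\item Every solution of \eqref{smooth} rounds to $\x^*$, and $\x^*$ is the unique
solution of \eqref{IP}, if for all $l$ condition \eqref{old1} holds and
\begin{equation}\label{new2}
 n_l-\alpha_l>4(n_l/\hat n)^2\rho^{-2-\nu_l}\gamma_l.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{remark}
Since $\rho<\rho^{(1+\xi)/2}$, conditions \eqref{old1} and \eqref{old2} imply the
hypotheses of {\rm (a)}. Thus the LP solves, without rounding, every instance
covered by Theorem~$4$ of \cite{EPV}. This answers the question raised there of
whether the cascade model has a stronger relaxation. The suggestion to alter the
objective away from the integer points is credited in \cite{EPV} to S.~Ahmed.
\end{remark}
\begin{proof}
For $j\in G_l$ let $o_j=|S_j\setminus L_l|$. For each subordinate $i\in L_l$,
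choose a set $C_i\subset G_l$ of exactly $n_l-\alpha_l$ receivers not adjacent to
$i$. The average of $o_j$ over $C_i$ is at most $\nu_l$. For any weights
$\lambda_j\in[0,1]$, writing $\lambda(S)=\sum_{j\in S}\lambda_j$, we have
\begin{equation}\label{missed}
 (A\blambda)_i\le\lambda(G_l)-\lambda(C_i)+\gamma_l.
\end{equation}

To prove (a), put $W_l=\sum_{j\in G_l}\rho^{m_j-1}$, which is at least $\hat n$,
and let $\theta_l=\max\{\rho,\hat n/W_l\}\in[\rho,1]$. Take
$\lambda_j=\theta_l\rho^{m_j-1}$ on $G_l$ and $\lambda_j=1$ on $G_0$. Then
$\lambda_j\in K(\ba_j)$, and each influencer has
$(A\blambda)_l\ge\theta_lW_l\ge\hat n$. Consider a subordinate $i\in L_l$. If
$\theta_l=\rho$, then $(A\blambda)_i\le\rho\alpha_l+\gamma_l<\hat n$. Otherwise
$\lambda(G_l)=\hat n$. Since $\lambda_j\ge\rho^{m_j}$ and
$m_j\le\min\{k,1+o_j\}$, Jensen's inequality gives
\[
 \lambda(C_i)\ge(n_l-\alpha_l)\rho^{\min\{k,\,1+\nu_l\}}>\gamma_l,
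\]
so $(A\blambda)_i<\hat n$ by \eqref{missed}. Theorem~\ref{thm:cert} now proves (a).

The hypotheses of (b) imply those of (a), so only the rounding statement needs
proof. Let $\x\ne\x^*$ solve \eqref{smooth}, and set
$\lambda_j=\rho^{\ba_j^T\x}$. The gradient of the objective is
$(\ln\rho)A\blambda$. The optimality conditions therefore provide a number $\tau$
with
\begin{equation}\label{kkt}
 (A\blambda)_i\le\tau\ \mbox{ if }x_i<1,\qquad
 (A\blambda)_i\ge\tau\ \mbox{ if }x_i>0.
\end{equation}
Some group has $x(L_l)\le1$ and $x_l<1$. Otherwise every group would have
$x(L_l)\ge1$, hence $x(L_l)=1$, hence $x_l=1$. Applying \eqref{kkt} to the
influencer of such a group gives $\tau\ge\rho\hat n$. By \eqref{new2}, it follows
that $\gamma_l<\rho^2\hat n^2/(4n_l)\le\tau/2$ for every $l$.

We claim that $x_l=1$ whenever a subordinate $i\in L_l$ has $x_i>0$. Suppose
instead that $x_l<1$, so that $W=\lambda(G_l)\le\tau$. By \eqref{kkt}, the
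neighbors in $G_l$ of any subordinate of $L_l$ in the support of $\x$ have total
weight at least $\tau-\gamma_l\ge\tau/2$. In particular $W\ge\tau/2$, so the same
is true of the influencer. Using the concavity of $\lambda\ln(1/\lambda)$ and the
bound $W\le n_l$, we get
\begin{align*}
 \frac\tau2\,x(L_l)\ln\frac1\rho
 &\le\sum_{j\in G_l}\lambda_j\,\ba_j^T\x\,\ln\frac1\rho
 =\sum_{j\in G_l}\lambda_j\ln\frac1{\lambda_j}\\
 &\le W\ln\frac{n_l}W\le\tau\ln\frac{2n_l}\tau .
\end{align*}
Hence $\rho^{x(L_l)}\ge(\tau/(2n_l))^2\ge(\rho\hat n/(2n_l))^2$, a bound on the
budget spent in $L_l$ that does not involve $k$. Since
$\ba_j^T\x\le x(L_l)+o_j$ on $G_l$, Jensen's inequality and \eqref{new2} yield
\[
 \lambda(C_i)\ge\Bigl(\frac{\rho\hat n}{2n_l}\Bigr)^2(n_l-\alpha_l)\rho^{\nu_l}
 >\gamma_l.
\]
Now \eqref{missed} gives $(A\blambda)_i<\tau$, contrary to \eqref{kkt}. This
proves the claim.

The rest follows the argument of \cite{EPV}. Let $b<1$ be the smallest entry of
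$\x$ on $I$, attained at $l$. Let $c>0$ be the largest entry on $J$, attained at
$i\in L_{l'}$. By the claim, $x(L_l)=b$ and $x_{l'}=1$. From \eqref{kkt} and
\eqref{old1},
\[
 \hat n\rho^b\le(A\blambda)_l\le(A\blambda)_i
 \le\alpha_{l'}\rho^{1+c}+\gamma_{l'}\rho^c\le\hat n\rho^{c+(1-\xi)/2}.
\]
Thus $b\ge c+(1-\xi)/2$, and every influencer is selected. If $b<1-\xi$, the same
inequality gives $c<(1-\xi)/2$. If $b\ge1-\xi$, then
$c\le k(1-b)\le k\xi<(1-\xi)/2$. In both cases no subordinate is selected.
\end{proof}

\section{Conclusions}
The planted influencer model has two thresholds. The basic LP is exact up to
$\Lambda$, for all group sizes and all transmission probabilities. A lifting of
constant degree is exact up to $(1-\delta)\Gamma$, and under the size conditions
of Theorem~\ref{thm:main} the influencers stop being optimal just beyond
$\Gamma$. For cascades with arbitrary noise, recovery depends on the local
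density of noise arcs rather than on the number of groups.

One question that remains is how large the groups must be. The basic LP needs
only $O(\log r)$ receivers per group, whereas our analysis of the lifted LP uses
on the order of $k^{2d+1}\log r$. We do not know whether a polynomial dependence
on $k$ is necessary for $g$ between $\Lambda$ and $\Gamma$.

A second question is the exact integer threshold when the size conditions fail.
For $p=1$, Theorems~\ref{thm:converse} and~\ref{thm:main} place it between
$\Gamma$ and $\omega n_{\min}$. Its precise value may depend on exchanges of
several senders at once.

Finally, our probabilistic arguments rely on receivers choosing their senders
independently in a bipartite graph. They do not address the questions of
\cite{EPV} about the forest-fire model and about nonbipartite networks.

\end{document}
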